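# Small Gradients via Adaptive Batch-Size in Smooth Convex Stochastic Optimization: A Squared Logarithm Is Sufficient and Nearly Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to reach gradient norm $\epsilon$ on a smooth convex cost, when each sample gives one unbiased gradient of variance at most $w$. Let $\kappa$ be the condition number, or its analogue without strong convexity. The noise term of the sample complexity was known to lie between $(w/\epsilon^2)\log\kappa$ and $(w/\epsilon^2)\log^3\kappa$. We show that the dimension-free exponent of the logarithm is two. Given the problem parameters, a two time-scale scheme with doubling batches has noise term $O((w/\epsilon^2)\log^2\kappa)$ and keeps the accelerated iteration count. Conversely, for large $\kappa$ and $w\ge512\epsilon^2$, every method needs $\Omega((w/\epsilon^2)(\log\kappa/\log\log\kappa)^2)$ samples. The hard cost is strongly convex and has dimension $O(\log^2\kappa)$. Its sample losses are differentiable but not convex. A gap of $(\log\log\kappa)^2$ remains. The same exponent holds for smooth weakly convex costs and for unconstrained Lipschitz monotone equations.

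**Index Terms.** Stochastic optimization, adaptive batch-size, gradient norm, sample complexity, lower bounds.

## I. Introduction

Learning and estimation problems are often solved by descending along sampled gradients. Two resources measure the cost: iterations and samples. Enlarging the mini-batch during the run can keep both small, because it lowers the variance without shortening the steps [2], [3].

Gao, Koppel and Ribeiro [1] organize this idea on two time-scales. An inner loop runs with fixed parameters, and an outer loop enlarges the batch. For strongly convex costs they measure progress by sub-optimality. For non-convex costs they use the squared gradient norm, treating it as a comparable quantity, and they leave the sample complexity under this criterion uncharacterized.

The price of this change of criterion is unsettled even for strongly convex costs. If $F$ is $\ell$-strongly convex and $L$-smooth, then
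$$2\ell\,(F(x)-F^*)\le\|\nabla F(x)\|^2\le 2L\,(F(x)-F^*).$$
Making the left side at most $\epsilon^2$ has a noise cost of $O(w/\epsilon^2)$ samples. Making the gradient small through the right inequality costs $\kappa=L/\ell$ times more.

Allen-Zhu [4] reduced this factor to $\log^3\kappa$ by recursive regularization. Foster et al. [5] accelerated that method and proved, through noisy binary search, that a factor $\log\kappa$ is necessary. The same gap appears for monotone problems. Chen and Luo [6] attain the exponent three, while Lee and Kim [7] exclude exponents below one and record the range in between as open.

We show that the exponent is two, so that neither of the earlier bounds is tight. Table I summarizes the results.

**Table I.** Noise term of the sample complexity, in units of $w/\epsilon^2$ and up to constants. Each sample is used for one gradient evaluation. The lower bounds require $\kappa$ and $w/\epsilon^2$ to exceed absolute constants.

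| | Lower bound | Upper bound |
|---|---|---|
| Earlier work [4]–[7] | $\log\kappa$ | $\log^3\kappa$ |
| This paper | $(\log\kappa/\log\log\kappa)^2$ | $\log^2\kappa$ |

The upper bound uses familiar components. Proximal steps with a doubling parameter appear in [8], and a related accumulation of regularizers is optimal without noise [9]. The inner loop is Nesterov's method with growing batches, analyzed as in [3], [10]. The improvement comes from a potential under which the errors of successive stages add in squares.

The lower bound is the main contribution. Its cost hides a block of parameters at each of many length scales, and a sample can be made informative about only one or two unknown blocks at a time. We borrow from [11] the device of making informative samples rare.

Section II states the problem. Sections III and IV develop the scheme for convex and non-convex problems. Section V gives the upper and lower bounds, and Section VI concludes. Proofs are in the appendices.

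## II. Problem Formulation

Let $F(x)=\mathbb E[f(x,\xi)]$ on $\mathbb R^d$, and let $F^*=\inf F$. Starting from $x_0$, we seek $\hat x$ with
$$\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2. \tag{1}$$
Norms are Euclidean unless marked otherwise.

**Assumption 1.** The gradient $\nabla F$ is $L$-Lipschitz.

**Assumption 2.** Each $f(\cdot,\xi)$ is differentiable. For all $x$, we have $\mathbb E\nabla f(x,\xi)=\nabla F(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le w$, where $w>0$.

In one *iteration*, a method chooses a point and a batch-size and observes the gradients of that many fresh samples at that point. Its choices and its output may be randomized and may depend on all earlier observations. It observes no function values and does not re-evaluate samples. We write $T$ for the number of iterations and $N$ for the number of samples.

## III. Adaptive Batching in Convex Problems

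**Assumption 3.** The cost $F$ is convex, and one of the following holds with $\kappa\ge1$.

- **(a)** $F$ is $\ell$-strongly convex and $F(x_0)-F^*\le D$. Set $\kappa=L/\ell$.
- **(b)** $F$ has a minimizer within distance $R$ of $x_0$. Set $\kappa=LR/\epsilon$.
- **(c)** $F(x_0)-F^*\le D$. Set $\kappa=LD/\epsilon^2$.

We first describe the inner loop. Let $h$ be $\mu$-strongly convex and $\Lambda$-smooth, and put $q=\sqrt{\mu/\Lambda}$. Starting from $v=x$, repeat
$$y=\frac{x+qv}{1+q},\qquad x\leftarrow y-\frac{\hat g}{\Lambda},\qquad v\leftarrow(1-q)v+qy-\frac q\mu\,\hat g, \tag{2}$$
where $\hat g$ is a mini-batch gradient of $h$ at $y$. Given an integer $S\ge1$ and a budget $M>0$, run $S$ phases of $\lceil2/q\rceil$ iterations each. Phase $s$ uses the batch-size
$$n_s=\lceil qM2^{s-S}\rceil. \tag{3}$$

**Proposition 1.** Suppose the sample gradients of $h$ are unbiased with variance at most $w$. Then the output $x^+$ of (2)–(3), started at $x$, satisfies
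$$\mathbb E\,h(x^+)-\min h\le 2\cdot4^{-S}\,(h(x)-\min h)+\frac{2w}{\mu M}.$$
The run uses at most $3S/q$ iterations and $3S/q+6M$ samples.

*Proof.* See Appendix A.

The outer loop moves gradually from sub-optimality to the gradient norm. Define
$$h_{\lambda,x}(y)=F(y)+\frac\lambda2\|y-x\|^2,\qquad \Psi_\lambda(x)=2\lambda\,\big(F(x)-\min h_{\lambda,x}\big).$$
The potential $\Psi_\lambda$ is a scaled proximal decrement, of the kind used in [12].

**Proposition 2.** Let $F$ be convex and satisfy Assumption 1. For all $x,x'$ and $\lambda>0$:

1. $\Psi_\lambda(x)\le2\lambda(F(x)-F^*)$.
2. If $\lambda\ge L$, then $\|\nabla F(x)\|^2\le2\Psi_\lambda(x)$.
3. $\Psi_{2\lambda}(x')\le\Psi_\lambda(x)+4\lambda\,\big(h_{\lambda,x}(x')-\min h_{\lambda,x}\big)$.

*Proof.* See Appendix B.

In part 3 the coefficient of $\Psi_\lambda(x)$ is exactly one. Doubling $\lambda$ therefore adds only the error of the inner loop.

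### A. Two Scale Proximal Scheme

*Initialization.* Choose $\lambda_0\in(0,L]$ and $M>0$. Set $\tau=\lceil\log_2(L/\lambda_0)\rceil$.

*Inner time-scale.* At stage $t$, approximately minimize $h_{\lambda_t,x_t}$ with the fixed step-size $1/(2L)$ and doubling batches.

*Outer time-scale.* Move the proximal center to the result, double $\lambda_t$, and restart the batch schedule.

> **Algorithm 1.** For $t=0,\dots,\tau-1$:
> 1. Run (2)–(3) on $h_{\lambda_t,x_t}$ from $x_t$, with $\mu=\lambda_t$, $\Lambda=2L$, $S=t+2$ and budget $M$.
> 2. Let $x_{t+1}$ be the result, and set $\lambda_{t+1}=2\lambda_t$.
>
> Return $x_\tau$.

**Remark 1.** With $M$ samples per stage, each stage makes a gradient error of order $\sqrt{w/M}$. The analyses in [4], [5] add these errors by the triangle inequality, which requires $M\asymp\tau^2w/\epsilon^2$. Proposition 2 adds their squares, so $M\asymp\tau w/\epsilon^2$ suffices.

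## IV. Adaptive Batching in Non-Convex Problems

We consider two extensions of convex minimization.

**Assumption 4.** For some $\rho\in(0,L]$, the function $F+\frac\rho2\|\cdot\|^2$ is convex, and $F(x_0)-F^*\le D$.

Every $L$-smooth cost meets the first condition with $\rho=L$. Under Assumption 4, we first take inexact proximal steps with a fixed parameter, as in [13]. We then choose one of the proximal subproblems at random and apply Algorithm 1 to it.

**Assumption 5.** The map $A:\mathbb R^d\to\mathbb R^d$ is monotone and $L$-Lipschitz, and it has a zero within distance $R$ of $x_0$. Each sample is an unbiased evaluation of $A$ with variance at most $w$.

This covers unconstrained convex-concave saddle-point problems. Under Assumption 5, stage $t$ approximately solves $A(y)+\lambda_t(y-x_t)=0$. It uses extragradient steps [14] in place of (2) and keeps the batch schedule (3).

## V. Performance Analysis

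### A. Convex Problems

**Theorem 1.** Let Assumptions 1–3 hold with known parameters. Algorithm 1, preceded in cases (a) and (b) by an accelerated warm start, achieves (1) with
$$N=O\Big(T+\frac{w}{\epsilon^2}\log^2(2\kappa)\Big).$$
Here $T=O(\sqrt\kappa\,\log(2+\ell D/\epsilon^2))$ in case (a), and $T=O(\sqrt\kappa)$ in cases (b) and (c).

*Proof.* See Appendix C.

These iteration counts are no larger in order than those of the optimal noiseless methods in [9]. The next result shows that no choice of points, steps or batches can lower the exponent of the logarithm.

**Theorem 2.** There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa=L/\ell\ge\kappa_0$ and $w\ge512\epsilon^2$. There is a dimension $d=O((\log\kappa/\log\log\kappa)^2)$ such that, for every method on $\mathbb R^d$ using
$$N\le c\,\frac{w}{\epsilon^2}\Big(\frac{\log\kappa}{\log\log\kappa}\Big)^2$$
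samples, there is a problem on which
$$\mathbb P\big(\|\nabla F(\hat x)\|\le\epsilon\big)\le\tfrac1{10}.$$
This problem satisfies Assumptions 1–2. Its cost $F$ is $\ell$-strongly convex, with $F(x_0)-F^*\le\epsilon^2/\ell$ and $\|x_0-x^*\|\le\epsilon/\ell$.

*Proof.* See Appendix D.

The starting point in Theorem 2 already has sub-optimality at most $\epsilon^2/\ell$. The whole cost therefore comes from the change of criterion.

**Corollary 1.** Consider any case of Assumption 3, with $D\ge4\epsilon^2/\ell$ in case (a). Suppose $w/\epsilon^2\ge\max\{2048,T\}$, where $T$ is the bound of Theorem 1. Then the least number of samples that guarantees (1) in all dimensions is
$$\frac{w}{\epsilon^2}(\log\kappa)^{2+o(1)}\qquad\text{as }\kappa\to\infty.$$

*Proof.* Theorem 1 gives the upper bound. By Markov's inequality, (1) implies $\|\nabla F(\hat x)\|\le2\epsilon$ with probability at least $3/4$. Apply Theorem 2 at accuracy $2\epsilon$, taking $\ell=2\epsilon/R$ in case (b) and $\ell=4\epsilon^2/D$ in case (c). ∎

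The idea behind Theorem 2 is as follows. We hide $J$ blocks of $J$ real parameters at geometrically decreasing scales, where $J\asymp\log\kappa/\log\log\kappa$. The cost is a smoothed sum of the $\infty$-norm errors of the blocks, with its gradient capped in Euclidean norm.

Below the cap, every block that has not been located contributes at least $1/J$ to the squared gradient. Most of the $J^2$ parameters must therefore be found. Above the current resolution, an unknown parameter that enters the gradient either uses nearly the whole cap or lies in a near-tie that is hard to arrange. Below that resolution, its effect is hidden by noise. The blocks thus cannot be learned in parallel.

**Remark 2.** The constant $\kappa_0$ in our proof is very large, so Theorem 2 is an asymptotic statement. Its sample losses are not convex, and its noise depends on $x$. Both features are allowed by Assumption 2 and by [1]. We claim no such bound for convex sample losses or for additive Gaussian noise.

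### B. Non-Convex Problems

**Theorem 3.** Let Assumptions 1, 2 and 4 hold with known parameters and $\epsilon^2\le\rho D$. Then (1) is achieved with
$$T=O\Big(\frac{\sqrt{L\rho}\,D}{\epsilon^2}\Big),\qquad N=O\Big(T+\frac{\rho Dw}{\epsilon^4}+\frac{w}{\epsilon^2}\log^2\frac{2L}{\rho}\Big).$$

*Proof.* See Appendix E.

Both noise terms are needed once $\rho D/\epsilon^2$ and $w/\epsilon^2$ exceed absolute constants. By [11], $\rho$-smooth costs in high dimension require $\Omega(\rho Dw/\epsilon^4)$ samples. For large $L/\rho$, Theorem 2 with $\ell=\rho$ gives the last term up to a factor $(\log\log(L/\rho))^2$.

**Theorem 4.** Let Assumption 5 hold with known parameters and $\kappa=LR/\epsilon\ge1$. Then $\mathbb E\|A(\hat x)\|^2\le\epsilon^2$ is achieved with
$$T=O(\kappa),\qquad N=O\Big(\kappa+\frac{w}{\epsilon^2}\log^2(2\kappa)\Big).$$

*Proof.* See Appendix F.

Gradients of convex costs are monotone, so Theorem 2 applies here as well. The exponent asked about in [7] is therefore two for unconstrained problems with a known target accuracy and no reuse of samples.

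## VI. Conclusions

Under bounded variance, replacing sub-optimality by the gradient norm multiplies the noise cost of smooth convex optimization by $(\log\kappa)^{2+o(1)}$. A two time-scale batch schedule attains this cost at the accelerated iteration count. It remains open whether the factor $(\log\log\kappa)^2$ between the two bounds can be removed, and whether convex sample losses permit a smaller exponent.

## Appendix A: Proof of Proposition 1

Let $x^*$ minimize $h$, and put $V=h(x)-h(x^*)+\frac\mu2\|v-x^*\|^2$. Consider one step with batch-size $n$, conditionally on the past. Write $g=\nabla h(y)$ and $u=(1-q)v+qy$. Smoothness, unbiasedness and $q^2/\mu=1/\Lambda$ give
$$\mathbb E\,h(x_{\rm new})\le h(y)-\frac{\|g\|^2}{2\Lambda}+\frac{w}{2\Lambda n},$$
$$\frac\mu2\mathbb E\|v_{\rm new}-x^*\|^2\le\frac\mu2\|u-x^*\|^2-q\langle g,u-x^*\rangle+\frac{\|g\|^2}{2\Lambda}+\frac{w}{2\Lambda n}.$$
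Since $q(v-y)=y-x$, we have $q(u-x^*)=q(y-x^*)+(1-q)(y-x)$. Strong convexity then yields
$$-q\langle g,u-x^*\rangle\le q\Big(h(x^*)-h(y)-\frac\mu2\|y-x^*\|^2\Big)+(1-q)\big(h(x)-h(y)\big).$$
Also, $\|u-x^*\|^2\le(1-q)\|v-x^*\|^2+q\|y-x^*\|^2$. Combining these inequalities gives
$$\mathbb E\,V_{\rm new}\le(1-q)V+\frac{q^2w}{\mu n}. \tag{4}$$

Phase $s$ thus multiplies $\mathbb EV$ by at most $e^{-2}\le1/4$. It adds at most $qw/(\mu n_s)\le2^{S-s}w/(\mu M)$. After $S$ phases,
$$\mathbb EV\le4^{-S}V_0+\frac{2w}{\mu M},\qquad\text{where } V_0\le2(h(x)-\min h).$$
The counts follow from $\lceil2/q\rceil\le3/q$ and $\sum_sn_s\le S+2qM$. ∎

## Appendix B: Proof of Proposition 2

Part 1 follows from $\min h_{\lambda,x}\ge F^*$. For part 2, smoothness gives
$$\min h_{\lambda,x}\le F(x)-\frac{\|\nabla F(x)\|^2}{2(L+\lambda)}.$$

For part 3, let $y$ minimize $h_{\lambda,x}$, and put $g=\nabla F(y)=\lambda(x-y)$. Strong convexity of $h_{\lambda,x}$ gives $\|g\|^2\le\Psi_\lambda(x)$. Bounding $F$ below by its tangent at $y$,
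$$\min h_{2\lambda,x'}\ge F(y)+\langle g,x'-y\rangle-\frac{\|g\|^2}{4\lambda}.$$
Hence $\Psi_{2\lambda}(x')\le\|g\|^2+4\lambda B$, where $B=F(x')-F(y)-\langle g,x'-y\rangle$. Finally,
$$h_{\lambda,x}(x')-h_{\lambda,x}(y)=B+\frac\lambda2\|x'-y\|^2\ge B.\qquad∎$$

## Appendix C: Proof of Theorem 1

Put $\Psi_t=\Psi_{\lambda_t}(x_t)$. The initial gap of stage $t$ is $\Psi_t/(2\lambda_t)$. Propositions 1 and 2 therefore give
$$\mathbb E\Psi_{t+1}\le(1+4^{-t-1})\,\mathbb E\Psi_t+\frac{8w}{M}.$$
The product of the factors is at most $e^{1/3}<3/2$. By parts 1 and 2 of Proposition 2, even for a random starting point,
$$\mathbb E\|\nabla F(x_\tau)\|^2\le6\lambda_0\,\mathbb E[F(x_0)-F^*]+\frac{24w\tau}{M}. \tag{5}$$
The number of iterations is at most
$$\sum_t3(t+2)\sqrt{2L/\lambda_t}=O\big(\sqrt{L/\lambda_0}\big),$$
and the number of samples exceeds this bound by at most $6M\tau$.

Choose $M=48w(\tau+1)/\epsilon^2$. It remains to arrange $\lambda_0\,\mathbb E[F(x_0)-F^*]\le\epsilon^2/12$.

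*Case (a).* First apply Proposition 1 to $F$, with budget $48w/\epsilon^2$ and $S=\lceil\log_4(2+48\ell D/\epsilon^2)\rceil$. The expected gap becomes at most $\epsilon^2/(12\ell)$. Take $\lambda_0=\ell$.

*Case (b).* On a ball of radius $R$, the accelerated stochastic method of [15] has expected gap $O(LR^2/k^2+\sigma R/\sqrt k)$ after $k$ iterations with gradient variance $\sigma^2$. Use $k=\lceil\sqrt\kappa\rceil$ and batch-size $\lceil w/(k\epsilon^2)\rceil$. The expected gap is then at most $C\epsilon R$ for an absolute constant $C\ge1$. Take $\lambda_0=\epsilon/(12CR)$.

*Case (c).* Take $\lambda_0=\epsilon^2/(12D)$.

In every case $L/\lambda_0=O(\kappa)$, and the stated bounds follow. ∎

## Appendix D: Proof of Theorem 2

We first take $\ell=1$, $\epsilon=1/4$, $x_0=0$ and $w\ge32$. Let $J$ be a sufficiently large integer, and set
$$d=J^2,\qquad\beta=J^{-11},\qquad\theta=J^{-70},\qquad\nu=\theta^{J+1}.$$
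We show that $N\le wd/640$ samples do not suffice. A batch can be drawn one sample at a time, so we treat the method as fully sequential.

### 1) The cost

Split $u\in\mathbb R^d$ into blocks $u_{[1]},\dots,u_{[J]}\in\mathbb R^J$. Let $\Pi$ denote the Euclidean projection onto the unit $1$-norm ball of $\mathbb R^J$. It is a soft-thresholding map:
$$\Pi(u)_i=\operatorname{sign}(u_i)\,(|u_i|-t)_+, \tag{6}$$
where $t\ge0$, and $t=0$ if $\|\Pi(u)\|_1<1$. In particular, setting coordinates of $u$ outside the support of $\Pi(u)$ to zero leaves $\Pi(u)$ unchanged. Applied to each block, $\Pi$ is the projection onto
$$Q=\{p\in\mathbb R^d:\|p_{[l]}\|_1\le1\text{ for all }l\}.$$

Define
$$\phi(r)=\max\Big\{\langle p,r\rangle-\frac\nu2\|p\|^2:\ p\in Q,\ \|p\|\le1\Big\}.$$
This function is convex and $1/\nu$-smooth, with $0\le\phi(r)\le\|r\|$. Its gradient is the maximizer $p(r)$, which satisfies $\langle p(r),r\rangle\ge0$.

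Draw $b\in\mathbb R^d$ with independent coordinates, those in block $l$ being uniform on $[0,\theta^l]$. Then $\|b\|\le J\theta$. Put
$$H(x)=\phi(x-b),\qquad F(x)=H(x)+\tfrac12\|x\|^2.$$
The cost $F$ is $1$-strongly convex and $(1+1/\nu)$-smooth. Moreover,
$$\tfrac12\|x^*\|^2\le F^*\le F(0)\le J\theta. \tag{7}$$

Let $\mu(r)$ be the least $\mu\ge\nu$ for which $\|\Pi(r/\mu)\|\le1$. By continuity, this norm equals one if $\mu(r)>\nu$. Thus $\mu(r)-\nu$ is a Lagrange multiplier for the constraint $\frac12\|p\|^2\le\frac12$, and
$$p(r)=\Pi(r/\mu(r)),\qquad \mu(r)>\nu\ \Longrightarrow\ \|p(r)\|=1. \tag{8}$$

We need two stability estimates. Write $\mu=\mu(r)$ and $p=p(r)$. Then
$$\|\Pi(r/m)-p\|\le\beta\quad\text{for }\mu\le m\le(1+\beta)\mu, \tag{9}$$
$$\|p(r')-p\|\le2\|r'-r\|/\mu\quad\text{for all }r'. \tag{10}$$
Both use the projection inequality $\langle r-\mu p,p'-p\rangle\le0$, valid for all $p'\in Q$.

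For (9), take $p'=\Pi(r/m)$ and add $\langle r-mp',p-p'\rangle\le0$. This gives $m\|p'-p\|^2\le(m-\mu)\|p'-p\|$.

For (10), take $p'=p(r')$ and add $\langle r'-\nu p',p-p'\rangle\le0$. This gives
$$\nu\|p'-p\|^2+(\mu-\nu)\langle p,p-p'\rangle\le\langle r'-r,p'-p\rangle.$$
If $\mu>\nu$, then $\|p\|=1\ge\|p'\|$, so $\langle p,p-p'\rangle\ge\frac12\|p-p'\|^2$. In all cases the left side is at least $\frac\mu2\|p'-p\|^2$, which proves (10).

### 2) Admissible responses

For each $z\in\mathbb R^d$ we define an approximate gradient $\bar g(z)$ and a finite set $\mathcal G(z)$ of admissible responses. Put $r=z-b$.

If $\mu(r)\ge1$, let $\bar g(z)=p(z)$ and $\mathcal G(z)=\{p(z)\}$. The vector $p(z)$ can be computed without knowing $b$.

Otherwise, let $m$ be the least number of the form $\nu(1+\beta)^k$, with $k\ge0$ an integer, that is at least $\mu(r)$. Then $m<2$. Let $l^*$ be the largest integer with $\theta^{l^*}>J^{-12}m$. Call block $l$ *coarse* if $l<l^*$, *critical* if $l=l^*$, and *fine* if $l>l^*$. There is at most one critical block. Every coarse block satisfies
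$$m<\delta_l,\qquad\text{where }\delta_l:=J^{12}\theta^{l+1}. \tag{11}$$
Define $\bar g(z)$ and $\mathcal G(z)$ block by block:

| Block | $\bar g(z)$ | Elements of $\mathcal G(z)$ |
|---|---|---|
| coarse | $\Pi(r_{[l]}/m)$ | $\Pi(r_{[l]}/m)$ |
| critical | $(1-\beta)\,\Pi(r_{[l]}/m)$ | any signed basis vector |
| fine | $\Pi(z_{[l]}/m)$ | $\Pi(z_{[l]}/m)$ |

In both cases,
$$\|\bar g(z)-\nabla H(z)\|\le3\beta. \tag{12}$$
When $\mu(r)\ge1$, this follows from (10) and $\|b\|\le J\theta$. Otherwise there are three errors, each at most $\beta$. Replacing $\mu(r)$ by $m$ is covered by (9). Removing $b$ from the fine blocks costs at most $J\cdot J^{-12}$, because $\Pi$ is nonexpansive. Shrinking the critical block costs at most $\beta$.

### 3) The sample losses

Tile $\mathbb R^d$ by cubes of side $s=\nu\beta/J$, with a uniformly random shift. Let $z(x)$ be the center of the cube containing $x$. The next lemma adapts the usual construction of oscillating functions with prescribed gradients from the calculus of variations.

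**Lemma 1.** For each $b$ there is a random continuously differentiable function $\tilde f$, built on this tiling, such that for every $x$:

1. $\|\nabla\tilde f(x)\|\le4$.
2. $\|\mathbb E\nabla\tilde f(x)-\nabla H(x)\|\le J^{-2}$.
3. $\nabla\tilde f(x)\in\mathcal G(z(x))$ with probability at least $1-J^{-3}$.

*Proof.* Fix a cube with center $z$. Its points lie within distance $sJ/2$ of $z$. Put
$$a_z(x)=H(z)+\langle\bar g(z),x-z\rangle-H(x).$$
By smoothness and (12), $\|\nabla a_z\|\le4\beta$ and $|a_z|\le2\beta sJ$ on the cube.

If $z$ has no critical block, set $\psi_z=0$. Otherwise let $v$ be the critical block of $\bar g(z)$, and define on $\mathbb R^J$
$$\psi^0(u)=\min_{k\in\mathbb Z^J}\big(\|u-k\|_\infty-\langle v,u-k\rangle\big).$$
Since $\|v\|_1\le1-\beta$, only finitely many $k$ matter on a bounded set. Hence $\psi^0$ is periodic and piecewise affine, with values in $[0,1]$. On each piece, $v+\nabla\psi^0$ is a signed basis vector.

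Mollify $\psi^0$ at a radius so small that its gradient changes on at most a fraction $\beta$ of the period cell. Call the result $\psi^1$. With $U$ uniform on $[0,1]^J$ and independent of the tiling, put
$$\psi_z(x)=\beta sJ\,\psi^1\Big(\frac{x_{[l^*]}}{\beta sJ}+U\Big).$$
Then $|\psi_z|\le\beta sJ$ and $\|\nabla\psi_z\|\le2$. Given the tiling, $\nabla\psi_z(x)$ has mean zero by periodicity. Also, $\bar g(z)+\nabla\psi_z(x)\in\mathcal G(z)$ with probability at least $1-\beta$.

Let $\chi_z$ be a product of smooth one-dimensional cutoffs with values in $[0,1]$. Choose it to vanish near the boundary of the cube and to equal one at distance at least $J^{-6}s$ from the boundary, with $\|\nabla\chi_z\|\le2J^7/s$. On the cube, set
$$\tilde f=H+\chi_z\,(a_z+\psi_z).$$
Its gradient is
$$\nabla\tilde f=\nabla H+\chi_z(\nabla a_z+\nabla\psi_z)+(a_z+\psi_z)\nabla\chi_z.$$
The last term has norm at most $6\beta J^8=6J^{-3}$. This proves parts 1 and 2.

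The point $x$ lies in the boundary layer with probability at most $2dJ^{-6}=2J^{-4}$. Outside that layer, $\nabla\tilde f=\bar g(z)+\nabla\psi_z$. This proves part 3. ∎

A sample $\xi$ consists of a draw of $\tilde f$ and two independent Bernoulli variables $Z_1,Z_2$, with means $\pi_1=32/w$ and $\pi_2=2J^{-4}/w$. Define
$$f(x,\xi)=\tfrac12\|x\|^2+\frac{Z_1}{\pi_1}\,\tilde f(x)+\frac{Z_2}{\pi_2}\big(H(x)-\mathbb E\tilde f(x)\big).$$
The gradient of $\tilde f$ is bounded, so expectation and differentiation commute. Thus $\mathbb Ef=F$ and the sample gradient is unbiased. Its variance is at most $16/\pi_1+J^{-4}/\pi_2=w$, so Assumption 2 holds.

Call a sample *informative* if $Z_1=1$. Call a run *regular* if:

- it has at most $d$ informative samples;
- every sample has $Z_2=0$;
- every informative sample has $\nabla\tilde f(x)\in\mathcal G(z(x))$ at its query point $x$.

Since $N\pi_1\le d/20$, Markov's inequality and union bounds give
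$$\mathbb P(\text{the run is not regular})\le\frac1{20}+\frac1{320J^2}+\frac1{20J}. \tag{13}$$

### 4) What success requires

Suppose $\|\nabla F(\hat x)\|\le1/4$, and put $\hat r=\hat x-b$. Since $\langle p(\hat r),\hat r\rangle\ge0$,
$$\|p(\hat r)\|\le\|p(\hat r)+\hat r\|\le\tfrac14+\|b\|<\tfrac12.$$
By (8), $p(\hat r)=\Pi(\hat r/\nu)$. A block of $1$-norm one has squared Euclidean norm at least $1/J$, so $p(\hat r)$ has fewer than $J/4$ such blocks. In every other block, (6) gives $\|\hat r_{[l]}\|_1<\nu$. Success therefore implies
$$|\hat x_i-b_i|<\nu\quad\text{for at least }3d/4\text{ coordinates }i. \tag{14}$$

### 5) Recording and replaying a run

Fix all randomness except $b$: the seed of the method, the Bernoulli variables, the shifts and the variables $U$. These are independent of $b$. Assume that there are at most $d$ informative samples and that every $Z_2$ is zero.

At an informative sample, call a coarse block a *vertex* if $\Pi(r_{[l]}/m)$ is a signed basis vector. There is at most one vertex, because (9) gives $\|\Pi(r/m)\|\le1+\beta<\sqrt2$.

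A coordinate $i$ in block $l$ is *exposed* at the first informative sample at which block $l$ is coarse, is not a vertex, and has $i$ in the support of $\Pi(r_{[l]}/m)$.

The *record* of a regular run contains the following data.

- For each informative sample, it contains either a flag saying that $\mu(r)\ge1$, or three items: the number $m$, the signed basis vector in the critical block if there is one, and the position and sign of the vertex if there is one.
- For each coordinate, it contains the informative sample at which that coordinate is exposed, or a flag saying that it never is.

There are $O(\beta^{-1}\log(2/\nu))=O(J^{12}\log J)$ possible values of $m$. There are $2J$ signed basis vectors and $2d+1$ choices for the vertex. Each informative sample thus has at most $J^{17}$ possible entries, and each coordinate has at most $d+1\le J^3$. Hence
$$\text{the number of possible records is at most }J^{20d}. \tag{15}$$

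For a fixed record and any $b$, define a *replay* of the method. A non-informative sample at $x$ is answered by $x$. At an informative sample, the replay computes $z=z(x)$ from the fixed shift and reads those $b_i$ that the record exposes at this sample. It then answers $x+g/\pi_1$. If the sample is flagged, $g=p(z)$. Otherwise $g$ is built as follows:

- the fine blocks are $\Pi(z_{[l]}/m)$;
- the critical block and the vertex are taken from the record;
- each other coarse block is $\Pi(u/m)$, where $u_i=z_i-b_i$ for coordinates read so far and $u_i=0$ for the rest.

Suppose the true run at $b$ is regular and has this record. In every coarse block that is not a vertex, the coordinates read so far include the support. By the property noted after (6), and by induction on the samples, the replay reproduces the true run and its output.

### 6) Counting guesses

Keep the record fixed. Order the coordinates by their recorded time of exposure, breaking ties by index and placing the unexposed coordinates last.

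For a coordinate $i$ in block $l$, let $z$ be the cube center used by the replay when $i$ is exposed. If $i$ is never exposed, let $z$ be the output of the replay. In both cases $z$ depends only on coordinates of $b$ that precede $i$. Say that $i$ is *guessed* if
$$\big|\,|z_i-b_i|-a\,\big|\le\delta_l$$
holds for $a=0$, or for $a=|z_j-b_j|$ with some earlier coordinate $j$ of the same block.

Given the preceding coordinates, this condition confines $b_i$ to a set of length at most $4J\delta_l$. Its conditional probability is therefore at most
$$4J\delta_l/\theta^l=4J^{-57}\le J^{-56}.$$
A union bound over subsets of coordinates gives
$$\mathbb P_b\big(\text{the replay guesses at least }3d/8\text{ coordinates}\big)\le2^dJ^{-21d}. \tag{16}$$

We claim that the replay of a regular successful run guesses at least $3d/8$ coordinates. Consider a coarse block that is not a vertex, at a sample where some of its coordinates are exposed.

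- If its support is a single coordinate $i$, then its $1$-norm is below one. By (6) and (11), $|z_i-b_i|<m<\delta_l$, so $i$ is guessed.
- If its support has at least two coordinates, then by (6) their values $|z_i-b_i|$ differ by at most $m<\delta_l$. Every newly exposed coordinate is then guessed, except possibly the earliest coordinate of the support. If that one is newly exposed, so are all the others.

Thus at least half of the exposed coordinates are guessed. Every unexposed coordinate satisfying (14) is also guessed, because $\nu\le\delta_l$. The number of guesses is therefore at least half the number of coordinates in (14), which proves the claim.

By (15) and (16), the probability of a regular successful run is at most $(2/J)^d$. Together with (13), this bounds the success probability, averaged over $b$, by $1/10$ for large $J$. The same bound then holds for some fixed $b$.

### 7) Scaling

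For general parameters, let $J$ be the largest integer with $1+J^{70(J+1)}\le\kappa$. Then $J=\Theta(\log\kappa/\log\log\kappa)$. Carry out the construction with variance bound $w/(16\epsilon^2)\ge32$, and use the losses
$$\frac{16\epsilon^2}{\ell}\,f\Big(\frac{\ell\,(x-x_0)}{4\epsilon},\xi\Big).$$
Gradients are multiplied by $4\epsilon$. The new cost is $\ell$-strongly convex and $L$-smooth, and its sample gradients have variance at most $w$. The bounds on the initial gap and distance follow from (7). The sample threshold becomes $wJ^2/(10240\,\epsilon^2)$. ∎

## Appendix E: Proof of Theorem 3

Put $\delta=\epsilon/5$ and $K=\lceil48\rho D/\delta^2\rceil$. For $k=0,\dots,K-1$, let
$$h_k=F+\rho\|\cdot-x_k\|^2,\qquad\Delta_k=F(x_k)-\min h_k.$$
Each $h_k$ is $\rho$-strongly convex and $3L$-smooth. Obtain $x_{k+1}$ from Proposition 1 with $S=1$ and $M=96w/\delta^2$. Since $F\le h_k$,
$$\mathbb EF(x_{k+1})\le\mathbb EF(x_k)-\tfrac12\mathbb E\Delta_k+\frac{2w}{\rho M}.$$
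Summing over $k$, a uniformly random index satisfies
$$\mathbb E\Delta_k\le\frac{2D}{K}+\frac{4w}{\rho M}\le\frac{\delta^2}{12\rho}.$$

Run Algorithm 1 on this $h_k$ from $x_k$, with smoothness $3L$, $\lambda_0=\rho$ and budget $48w(\tau+1)/\delta^2$. By (5), its output satisfies $\mathbb E\|\nabla h_k(\hat x)\|^2\le\delta^2$.

Let $y$ minimize $h_k$. Strong convexity gives $\rho\|\hat x-y\|\le\|\nabla h_k(\hat x)\|$ and $\rho^2\|x_k-y\|^2\le2\rho\Delta_k$. Therefore
$$\|\nabla F(\hat x)\|\le\|\nabla h_k(\hat x)\|+2\rho\|\hat x-x_k\|\le3\|\nabla h_k(\hat x)\|+2\sqrt{2\rho\Delta_k}.$$
It follows that $\mathbb E\|\nabla F(\hat x)\|^2\le20\delta^2\le\epsilon^2$.

The first part uses $O(K\sqrt{L/\rho})$ iterations and $O(K\sqrt{L/\rho}+Kw/\epsilon^2)$ samples. The cost of the second part is given in Appendix C. ∎

## Appendix F: Proof of Theorem 4

Take $\lambda_0=\epsilon/(4R)$, with $\lambda_t$ and $\tau$ as in Algorithm 1. Let $y_t$ be the zero of $B_t(y)=A(y)+\lambda_t(y-x_t)$, and put $g_t=A(y_t)=\lambda_t(x_t-y_t)$.

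For any $y$, monotonicity gives $\langle g_t-A(y),\,\lambda_t(x_t-y)-g_t\rangle\ge0$. Completing squares,
$$\|g_t\|^2\le\|A(y)\|^2+\lambda_t^2\|x_t-y\|^2. \tag{17}$$
Taking $y$ to be a zero of $A$ gives $\|g_0\|\le\lambda_0R=\epsilon/4$.

At stage $t$, start from $z=x_t$ and repeat
$$u=z-\eta\hat B_t(z),\qquad z^+=z-\eta\hat B_t(u),\qquad\eta=\frac1{8L},$$
using independent batches of size $n$. Expanding the square gives
$$\|z^+-y_t\|^2=\|z-y_t\|^2-2\eta\langle\hat B_t(u),u-y_t\rangle+\eta^2\|\hat B_t(u)-\hat B_t(z)\|^2-\|u-z\|^2.$$
The map $B_t$ is $\lambda_t$-strongly monotone and $2L$-Lipschitz. Hence
$$2\langle B_t(u),u-y_t\rangle\ge\lambda_t\|z-y_t\|^2-2\lambda_t\|u-z\|^2,$$
$$\mathbb E\|\hat B_t(u)-\hat B_t(z)\|^2\le8L^2\,\mathbb E\|u-z\|^2+3w/n.$$
Put $q=\eta\lambda_t$ and $V=\lambda_t^2\|z-y_t\|^2$. Since $2\eta\lambda_t+8\eta^2L^2<1$,
$$\mathbb EV^+\le(1-q)V+3q^2w/n.$$

This recursion has the form (4). Run $S=t+2$ phases of $\lceil2/q\rceil$ steps with the batches (3), and call the result $x_{t+1}$. As in Appendix A,
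$$\lambda_t^2\,\mathbb E\|x_{t+1}-y_t\|^2\le4^{-t-2}\,\mathbb E\|g_t\|^2+6w/M.$$
Applying (17) at index $t+1$ with $y=y_t$ gives
$$\mathbb E\|g_{t+1}\|^2\le(1+4^{-t-1})\,\mathbb E\|g_t\|^2+24w/M.$$
Since $\lambda_\tau\ge L$, we have $\|A(x_\tau)\|\le2\|g_\tau\|$. With $M=288w\tau/\epsilon^2$,
$$\mathbb E\|A(x_\tau)\|^2\le6\Big(\frac{\epsilon^2}{16}+\frac{24w\tau}{M}\Big)\le\epsilon^2.$$
The method uses $O(\sum_t(t+2)L/\lambda_t)=O(\kappa)$ iterations and $O(\kappa+M\tau)$ samples. ∎
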